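# When Do More Regular Arrivals Give More Trades in a Double-ended Queue?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sellers and buyers reach a double-ended queue in independent renewal streams, trade first-come-first-served, and leave when their patience runs out. We ask whether making the interarrival times less variable, in the convex order, can lower the long-run trade rate. For positive patience times with finite means, under a mild condition at the origin, we show that it never does if and only if the patience times on both sides are constant. In that case a periodic stream is also optimal among all stationary streams of its rate, against any independent stationary stream. With exponential patience times, monotonicity fails for every choice of arrival and reneging rates, even when buyers are Poisson. If one reneging rate exceeds three times the other, even a pair of periodic streams with suitable long periods is improved by randomizing one of them. One comparison survives exponential patience: if both interarrival laws are new better than used in expectation, the Poisson model bounds the trade rate from below and the second moment of the queue length from above.

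## 1 Introduction

Consider a market in which sellers and buyers arrive one at a time. A trader who finds the other side waiting trades at once with its longest-waiting member. Otherwise the trader waits, and leaves if no partner comes within a patience time. Traders are lost because the two streams fail to keep pace with each other. One therefore expects that, at given arrival rates, more regular streams produce more trades. We determine when this is true.

Double-ended queues with impatience go back to Sasieni [16]. They model taxi stands, order matching and perishable inventories; see Kaspi and Perry [8] and Conolly et al. [5]. Liu, Gong and Kulkarni [10] treat renewal arrivals and exponential patience by diffusion approximation, and Liu [9] allows general patience times. In the heavy traffic model of [10], with equal arrival rates, the loss rate is proportional to $\sqrt{\sigma^2+\varsigma^2}$, where $\sigma^2$ and $\varsigma^2$ are the interarrival variances. The simulations in [10] use four interarrival laws of different variability and show the same trend. They suggest that an exact monotonicity theorem lies behind the approximation.

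There are such theorems for one-sided queues. In the $GI/GI/1$ queue the mean wait increases with the interarrival time in the convex order, and periodic arrivals minimize it; see Müller and Stoyan [13], Hajek [7], and the theory of multimodularity in Altman et al. [1]. Miyazawa and Shanthikumar [12] obtain similar results for loss probabilities in finite single-server queues with one Markovian side. Whitt [19] shows that convex comparisons can fail with several servers. For queues with reneging, monotonicity in rates, patience and capacity is studied by Bhattacharya and Ephremides [3] and Armony et al. [2]. We know of no earlier convex-order comparison for a double-ended queue with two non-Poisson streams. The classical argument rests on convexity along sample paths, and here the number of trades is a step function of the arrival times.

The contributions of this paper are the following.

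1. With constant patience times, the trade rate is monotone in the convex order and periodic arrivals are optimal, against any independent stationary stream (Theorem 3.1).
2. Among positive patience times with finite means that satisfy a mild condition at the origin, constant ones are the only ones for which monotonicity holds (Theorem 4.1).
3. In the exponential model of [10], monotonicity fails at all values of the four rates (Theorem 4.2).
4. In that model, with sufficiently unequal reneging rates and suitable long periods, a periodic stream is not the best partner for a periodic stream (Theorem 4.3).
5. In that model, Poisson arrivals give one-sided bounds when the interarrival times are new better, or new worse, than used in expectation (Theorem 4.4).

Section 2 describes the model. Section 3 treats constant patience times and Section 4 random ones. Section 5 relates the bounds to the numerical examples of [10], and Section 6 lists open questions. The proofs are collected in Appendix A.

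We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$, and use $\vee,\wedge$ for coordinatewise maximum and minimum. The relation $U\le_{cx}U'$ means that $\mathbb E\varphi(U)\le\mathbb E\varphi(U')$ for all convex $\varphi$; it forces equal means. An exponential variable of rate $\alpha$ is denoted by $\mathrm{Exp}(\alpha)$. For $U>0$ with finite mean, $U_e$ has density $\mathbb P(U>t)/\mathbb EU$. The variable $U$ is *new better than used in expectation* (NBUE) if $U_e$ is stochastically smaller than $U$, and *new worse than used in expectation* (NWUE) if $U_e$ is stochastically larger. The letter $C$ denotes a constant that may change from line to line.

## 2 Model formulation

A *stream* is a stationary, simple, almost surely nonempty point process on $\mathbb R$ with finite rate. Sellers and buyers arrive in independent streams $N_s$ and $N_b$ with rates $\alpha$ and $\beta$. Their patience times are distributed as $L$ and $K$, respectively, and are independent of each other and of the streams. Throughout, $L$ and $K$ are strictly positive and have finite means.

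A trader who arrives at $t$ with patience $l$ has the *window* $[t,t+l]$. A seller and a buyer are *compatible* if their windows meet. An arriving seller takes the earliest waiting buyer. If none is waiting, he takes the first buyer to arrive during his window who does not go to a seller ahead of him. The first-come-first-served rule can therefore be restated as follows.

**(F)** *In order of arrival, each seller trades with the earliest compatible buyer not taken by an earlier seller, if there is one.*

Let $M(t)$ be the number of trades when only the traders arriving in $(0,t]$ are admitted. The *trade rate* is
$$R(N_s,N_b)=\liminf_{t\to\infty}\frac{\mathbb EM(t)}{t}.$$
Our results hold equally with the upper limit. A stationary renewal stream is denoted by its interarrival time, as in $R(U,V)$ or $R(U,N_b)$. In particular, a constant $d$ denotes the periodic stream with period $d$ and uniform phase.

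## 3 A special case: constant patience times

**Theorem 3.1.** *Suppose that $L$ and $K$ are constant, and let $N_b$ be any stream.*

*(i) If $U\le_{cx}U'$, then $R(U,N_b)\ge R(U',N_b)$.*

*(ii) For every stream $N_s$ of rate $\alpha$, we have $R(N_s,N_b)\le R(1/\alpha,N_b)$.*

**Remark 3.1.** We show that the number of trades is supermodular in the sellers' arrival times. Averaging over a stationary buyer stream makes it invariant under a common shift of these times, and the two properties together force concavity. The last implication is known in other settings; see Murota and Shioura [14] and Marinacci and Montrucchio [11]. We also use the greedy matching argument of Glover [6] and the lattice argument of Topkis [18]. Short proofs of all three are included.

## 4 Random patience times

### 4.1 A characterization of monotonicity

**Assumption 4.1.** $\mathbb P(L+K\le u)=o(u)$ as $u\downarrow0$.

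The assumption holds if at least one of the two distribution functions is $O(u)$ at the origin. For example, it holds if one patience time has a bounded density near zero or is bounded away from zero.

**Theorem 4.1.** *Under Assumption 4.1, the following are equivalent.*

*(i) $R(U,V)\ge R(U',V')$ whenever $U\le_{cx}U'$ and $V\le_{cx}V'$.*

*(ii) Both $L$ and $K$ are constant.*

*More precisely, if $L$ is not constant, there are $U\le_{cx}U'$, each taking finitely many values, such that $R(U,\mathrm{Exp}(\beta))<R(U',\mathrm{Exp}(\beta))$ for all sufficiently small $\beta$.*

**Remark 4.1.** When buyers are rare, the trade rate is governed by the length of time that the sellers' windows cover. A tight cluster of sellers arriving at times $t_i$ covers an interval that ends at $\max_i(t_i+L_i)$. This is a convex function of the gaps, so variability tends to lengthen the interval. If patience is constant, the last seller always attains the maximum and the effect disappears.

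### 4.2 Exponential patience times

For the rest of Section 4, let $L=\mathrm{Exp}(\theta)$ and $K=\mathrm{Exp}(\gamma)$, as in [10]. Let $X(t)$ be the number of waiting sellers minus the number of waiting buyers, and let $X$ have its stationary law (see Appendix A.3). The limit defining $R$ exists, and
$$R=\alpha-\theta\,\mathbb EX^+=\beta-\gamma\,\mathbb EX^-.\tag{4.1}$$
In this model the failure of monotonicity does not require rare buyers.

**Theorem 4.2.** *For all $\alpha,\beta,\theta,\gamma>0$ there are $U\le_{cx}U'$ with mean $1/\alpha$, each taking finitely many values, such that*
$$R(U,\mathrm{Exp}(\beta))<R(U',\mathrm{Exp}(\beta)).$$

**Remark 4.2.** The proof also applies when buyers never wait. Then $X(t)$ is the number of customers in a $GI/M/1+M$ queue with service rate $\beta+\theta$, whose throughput is $(1+\theta/\beta)R$. So the throughput of that queue also fails to be monotone in the convex order whenever the service rate exceeds the reneging rate.

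One might still expect the least variable stream to be the best. To test this, let buyers arrive with a long period $H$, and let the gaps between sellers be close to $H$ or $2H$. A seller who arrives $y$ time units after a buyer is compatible with that buyer with probability
$$\chi(y)=\exp(-\gamma y^+-\theta y^-).$$
Put $g(y)=e^{-\gamma y}(1-\chi(y))$, and define
$$v_1(y)=\min(1,e^{\theta y}),\qquad v_2(y)=e^{\theta y}(1-e^{-\gamma y})1_{\{y>0\}},\qquad \ell_k(z)=\int_{\mathbb R}v_k(y)g(y+z)\,dy.$$

**Lemma 4.1.** *Let $k=1$ and $\theta>\gamma$, or $k=2$ and $\gamma>\theta$. Put $\varepsilon_H=e^{-\gamma H-(k-1)\theta H}$. For every bounded random variable $Z$, as $H\to\infty$,*
$$(kH+\mathbb EZ)\,R(kH+Z,H)=p_H-\frac{\varepsilon_H}{H}\big(\mathbb E\ell_k(Z)+o(1)\big),$$
*where $p_H$ does not depend on $Z$.*

The functions $\ell_k$ need not be convex, which leads to the next result.

**Theorem 4.3.** *Let $k=1$ and $\theta\ge5\gamma$, or $k=2$ and $\gamma>3\theta$. There is a bounded open interval $I$, containing $0$ when $k=2$, such that for every nonconstant $Z$ with values in $I$,*
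$$R(kH+Z,H)>R(kH+\mathbb EZ,H)\quad\text{for all sufficiently large }H.$$

**Remark 4.3.** One may take $\mathbb EZ\neq0$, and then the ratio of the two periods is irrational for all but countably many $H$. So the effect is not confined to commensurate periods. The gain is exponentially small in $H$. Neither Theorem 4.2 nor Theorem 4.3 conflicts with the heavy traffic limit of [10]: the first uses very bursty streams and the second uses light traffic.

### 4.3 Comparison with Poisson arrivals

Let $X^p$ be the stationary queue length when both streams are Poisson with rates $\alpha$ and $\beta$. Its law is that of an explicit birth and death process [10, Section 3]. Define the net reneging rate $r(x)=\theta x^+-\gamma x^-$.

**Theorem 4.4.** *Let $\mathbb EU=1/\alpha$ and $\mathbb EV=1/\beta$.*

*(i) If $U$ is NBUE, then $R(U,N_b)\ge R(\mathrm{Exp}(\alpha),N_b)$ for every stream $N_b$.*

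*(ii) If the streams are renewal with NBUE interarrival times $U$ and $V$, then $r(X)\le_{cx}r(X^p)$. In particular, $\mathbb Ef(X)\le\mathbb Ef(X^p)$ for every convex $f$ with a minimum at $0$.*

*With NWUE in place of NBUE, all the inequalities are reversed.*

**Remark 4.4.** Inequalities between arrival averages and time averages under NBUE input are classical; see Niu [15] and Shioda and Nakano [17]. Those papers assume that the state decreases between arrivals, whereas $X(t)$ can move in both directions between seller arrivals. Lemma A.3 supplies the version we need. We combine it with a comparison of generators, a standard method for which see Braverman and Dai [4].

## 5 Numerical examples

The uniform and Erlang laws simulated in [10] are NBUE, and the hyperexponential law is NWUE. Theorem 4.4 therefore proves that the Poisson approximation bounds $\mathbb EX^2$ from above in the first two cases and from below in the third. This accounts for the sign of its error in all 27 non-exponential settings of [10].

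The table shows the case $(\alpha,\beta,\theta,\gamma)=(1,2,1,2)$, where (4.1) gives $R=-2\,\mathbb EX$. The moments are taken from [10]. The exponential column comes from the birth and death formula and the others from simulation.

| | Uniform | Erlang(2) | Exponential | Hyperexponential |
|---|---|---|---|---|
| $R$ | 0.875 | 0.857 | 0.772 | 0.677 |
| $\mathbb EX^2$ | 1.010 | 1.073 | 1.484 | 2.005 |

Each comparison with the exponential column is an instance of Theorem 4.4. By Theorem 4.2, convex order alone does not guarantee a comparison such as the one between the first two trade rates.

## 6 Extensions

We leave three questions open.

1. With exponential patience and Poisson buyers, are periodic sellers optimal? Theorem 4.2 rules out a proof by monotonicity, but neither of its streams is periodic.
2. When $\theta=\gamma$, are periodic sellers optimal against every stream? Both cases of Theorem 4.3 need unequal reneging rates.
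3. Can Assumption 4.1 be removed? Our proof uses it only for patience laws that are not purely atomic.

## Appendix A. Proofs

### A.1 Constant patience times

Let $\mathcal C_n=\{t\in\mathbb R^n:t_1\le\dots\le t_n\}$ and $\mathbf 1=(1,\dots,1)$.

**Lemma A.1.** *Let $f:\mathcal C_n\to\mathbb R$ be continuous. Suppose that $f(t+\lambda\mathbf 1)=f(t)$ and $f(s\wedge t)+f(s\vee t)\ge f(s)+f(t)$ for all $s,t,\lambda$. Then $f$ is concave.*

**Proof:** Given $s$ and $t$, let $\lambda$ be the average of the largest and smallest coordinates of $t-s$. Put
$$s'=(s+\lambda\mathbf 1)\wedge t,\qquad t'=\big((s+\lambda\mathbf 1)\vee t\big)-\lambda\mathbf 1.$$
Then $s'+t'=s+t$ and $f(s')+f(t')\ge f(s)+f(t)$. Also $t'_i-s'_i=|t_i-s_i-\lambda|-\lambda$. Hence the coordinates of $t'-s'$ have at most half the range of those of $t-s$.

Under iteration, both points converge to $(s+t)/2$ after shifts by multiples of $\mathbf 1$. Thus $2f((s+t)/2)\ge f(s)+f(t)$, and continuity gives concavity. ∎

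**Proof of Theorem 3.1:** Let $L\equiv a$ and $K\equiv b$, and list the buyers' arrival times as $\dots<u_0<u_1<\cdots$. A seller arriving at time $t$ is compatible with buyer $j$ exactly when $x(t)<j\le y(t)$, where
$$x(t)=\max\{j:u_j<t-b\},\qquad y(t)=\max\{j:u_j\le t+a\}.$$
Both functions are nondecreasing, and $x\le y$.

Call a matching of compatible pairs *ordered* if later sellers receive later buyers. For finitely many sellers and any subset of the buyers, rule (F) produces an ordered matching of maximum size. Indeed, if the first seller has no compatible buyer, discard him. Otherwise let $j$ be his earliest compatible buyer. No seller is compatible with a buyer before $j$, so the first pair of a maximum ordered matching can be replaced by $(1,j)$. Remove this pair and use induction.

For $t\in\mathcal C_n$, let $m(t)$ be the maximum size of an ordered matching between sellers at $t_1,\dots,t_n$ and all the buyers. We claim that
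$$m(t)=\max\sum_{i=1}^n\min(1,d_i-c_i),\tag{A.1}$$
where the maximum is over integer vectors $c,d$ satisfying
$$x(t_i)\le c_i\le d_i\le y(t_i)\quad(i\le n),\qquad d_i\le c_{i+1}\quad(i<n).\tag{A.2}$$
A feasible pair $(c,d)$ yields the ordered matching $\{(i,d_i):d_i>c_i\}$. Conversely, take an ordered matching. Put $(c_i,d_i)=(j-1,j)$ if seller $i$ receives buyer $j$. Put $c_i=d_i=\max(x(t_i),d_{i-1})$ if he is unmatched, with $d_0=-\infty$. This satisfies (A.2) and proves (A.1).

The triples $(t,c,d)$ satisfying (A.2) form a set closed under $\vee$ and $\wedge$. Each summand in (A.1) is a concave function of a difference, and so is supermodular. Taking the maximum and minimum of optimal triples for $s$ and $t$ gives
$$m(s\wedge t)+m(s\vee t)\ge m(s)+m(t).$$

Let $f_n(t)=\mathbb Em(t)$, averaged over $N_b$. This function is supermodular, and it is shift invariant by stationarity. It is continuous by bounded convergence, since almost surely no buyer arrives at any of the times $t_i-b$ or $t_i+a$. By Lemma A.1, $f_n$ is concave.

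(i) Let $T_1<T_2<\cdots$ be the positive seller arrival times, let $N_s(t)$ count those in $(0,t]$, and put $n=\lfloor\alpha t\rfloor$. Adding or removing one trader changes the maximum size of an ordered matching by at most one. Therefore
$$|M(t)-m(T_1,\dots,T_n)|\le|N_s(t)-n|+N_b([-b,0])+N_b((t,t+a]).$$
For a renewal stream the right side has expectation $o(t)$. With independent copies $U_i$ of $U$, we obtain
$$R(U,N_b)=\alpha\liminf_{n\to\infty}\frac1n\,\mathbb Ef_n(0,U_1,U_1+U_2,\dots,U_1+\dots+U_{n-1}).\tag{A.3}$$
The integrand is concave in each $U_i$. Replacing these variables one at a time by copies of $U'$ proves (i).

(ii) Fix $n$. Cut the sellers into consecutive blocks of $n$, restrict the matching to each block, and average over the $n$ positions of the first cut. This gives
$$M(t)\le n+\frac1n\sum_{i=1}^{N_s(t)}m(T_i,\dots,T_{i+n-1}).$$
Under the Palm law of $N_s$, every gap has mean $1/\alpha$. Campbell's formula and Jensen's inequality yield
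$$\limsup_{t\to\infty}\frac{\mathbb EM(t)}t\le\frac\alpha n f_n\Big(0,\frac1\alpha,\dots,\frac{n-1}\alpha\Big).$$
Take the lower limit in $n$ and apply (A.3) with $U=1/\alpha$. ∎

### A.2 The characterization

For a seller stream with arrival times $T_i$ and patience times $L_i$, let $\pi$ be the probability that $[0,K]$ meets some seller's window. By stationarity, $\pi$ is the expected fraction of the line covered by the intervals
$$[T_i,\;T_i+L_i+K],\tag{A.4}$$
where the same $K$ is used for all $i$.

**Lemma A.2.** *With Poisson buyers, $\mathbb EM(t)\le\beta\pi t$, and $R/\beta\to\pi$ as $\beta\downarrow0$.*

**Proof:** A buyer who trades is compatible with some seller, which gives the upper bound.

By (F), a buyer certainly trades if she is the only buyer compatible with some admitted seller. Given a buyer and a seller of patience $l$, the number of other buyers compatible with that seller is Poisson with mean at most $\beta(l+\mathbb EK)$. Define $\pi_A$ as $\pi$, using only sellers with $|T_i|\le A$ and $L_i\le A$. Then
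$$\mathbb EM(t)\ge\beta(t-2A)\,\pi_A\,e^{-\beta(A+\mathbb EK)}.$$
Divide by $\beta t$, and let $t\to\infty$, $\beta\downarrow0$ and $A\to\infty$ in that order. ∎

**Proof of Theorem 4.1:** The model is symmetric in sellers and buyers. Two applications of Theorem 3.1 show that (ii) implies (i). It remains to prove the last assertion. Let $L$ be nonconstant. By Lemma A.2, we need $U\le_{cx}U'$ with $\pi(U)<\pi(U')$.

*Reduction to one gap.* Let the interarrival time equal $w$ with probability $q$, an independent bounded variable $Z>0$ with probability $\eta$, and a large number $H$ with probability $p=1-q-\eta$. The gaps $H$ divide the sellers into clusters, which occur at rate $\alpha p$. Let $\Lambda(Z)$ be the expected length of the union of the intervals (A.4) in one cluster. It does not depend on $H$. Truncating every interval to length at most $H$ prevents different clusters from overlapping, so
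$$p\Lambda(Z)-\mathbb E(L+K-H)^+\le\pi/\alpha\le p\Lambda(Z).$$
We compare $Z\equiv u$ with $Z'=u\pm h$, where $0<h<u$ and the signs are equally likely. The resulting interarrival times satisfy $U\le_{cx}U'$. If $\Lambda(Z')>\Lambda(Z)$, then $\pi(U')>\pi(U)$ for large $H$.

Consider a run of $m$ sellers spaced $w$ apart, followed by a gap $u$ and a run of $n$ sellers spaced $w$ apart. Let $\Lambda_{m,n}(u)$ be the expected length of the union of their intervals, and put
$$\Psi(u)=\sum_{m,n\ge1}q^{m+n-2}\Lambda_{m,n}(u).$$
A cluster of $j$ sellers covers an expected length of at most $j\,\mathbb E(L+K)$. Hence clusters with two or more $Z$-gaps contribute $O(\eta^2)$, and
$$\Lambda(Z')-\Lambda(Z)=p\eta\Big[\tfrac12\Psi(u+h)+\tfrac12\Psi(u-h)-\Psi(u)\Big]+O(\eta^2).$$
Since $\Psi$ is continuous, it suffices to find $q\in[0,1)$ and $w>0$ for which $\Psi$ is not concave on $(0,\infty)$. Let $L'$ be an independent copy of $L$.

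*Case 1: the law of $L$ is not purely atomic.* Take $q=0$. Then
$$\Psi(u)=\mathbb E\big[K+\max(L,u+L')-(u-L-K)^+\big].$$
Its right derivative satisfies
$$\Psi'(u)-\Psi'(0+)=\mathbb P(0<L-L'\le u)-\mathbb P(L+K\le u).\tag{A.5}$$
The continuous part of the law of $L$ has mass $\mu>0$ on some interval $(0,B]$. Split this interval into $\lceil B/u\rceil$ pieces of length at most $u$. The Cauchy–Schwarz inequality and symmetry give
$$\mathbb P(0<L-L'\le u)\ge\frac{\mu^2}{2\lceil B/u\rceil}.$$
By Assumption 4.1, (A.5) is positive for small $u$. So $\Psi$ is not concave.

*Case 2: the law of $L$ is purely atomic.* Take two atoms $a<b$ with masses $p_a,p_b$, and put $\delta=b-a$. Let $\mathcal A$ be the countable set of all atoms of $L-L'$ and of $L+K$. Choose $w\in(0,\delta)$ such that
$$\mathbb P(L\le w)<p_a^2p_b,\qquad \delta+jw\notin\mathcal A\ \text{ for all integers }j\ne0.$$
Since $0\in\mathcal A$, we can write $\delta=kw+u_0$ with an integer $k\ge1$ and $0<u_0<w$. Let $J_{m,n}$ be the right derivative minus the left derivative of $\Lambda_{m,n}$ at $u_0$.

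Fix the patience times, and let $\mathcal U_1,\mathcal U_2$ be the sets covered by the first and second runs. The length of $\mathcal U_1\cup\mathcal U_2$ is piecewise linear in $u$, with slopes at most $n$ in absolute value. Its slope jumps by $+1$ for each coincidence of right endpoints of components of the two sets. It jumps by $-1$ for each coincidence of a right endpoint in $\mathcal U_1$ with a left endpoint in $\mathcal U_2$. There are no other jumps, because all left endpoints in $\mathcal U_1$ precede $\mathcal U_2$. By dominated convergence, $J_{m,n}$ is the expected jump at $u_0$, and $|J_{m,n}|\le2n$.

At $u=u_0$, two sellers in different runs with $l$ gaps of length $w$ between them are at distance $\delta+(l-k)w$. They produce a coincidence with positive probability only if this distance lies in $\mathcal A$, that is, only if $l=k$. Thus $J_{m,n}=0$ when $m+n-2<k$.

When $m+n-2=k$, only the first and last sellers can produce a coincidence. Let $s_1<\dots<s_k$ be the distances from the intermediate sellers to the last one, and let $L_1,\dots,L_k$ be their patience times. Note that $s_1\le w$.

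A positive jump occurs if the first seller has patience $b$, the last has patience $a$, and $L_j<a+s_j$ for all $j$. A negative jump requires that no intermediate interval extend beyond the last arrival, and hence that $L_j\le s_j$ for all $j$. Therefore
$$J_{m,n}\ge p_ap_b\prod_{j=1}^k\mathbb P(L<a+s_j)-\prod_{j=1}^k\mathbb P(L\le s_j)\ge\big(p_a^2p_b-\mathbb P(L\le w)\big)\prod_{j=2}^k\mathbb P(L<a+s_j)>0.$$
The derivative of $\Psi$ thus jumps at $u_0$ by
$$q^k\sum_{m+n=k+2}J_{m,n}+O(q^{k+1}).$$
This is positive for small $q>0$, so $\Psi$ is not concave. ∎

### A.3 Exponential patience times

Given the arrival times, $X(t)$ is a Markov chain. It moves up at seller arrivals and down at buyer arrivals, and between arrivals it has generator
$$Qf(x)=\theta x^+\big(f(x-1)-f(x)\big)+\gamma x^-\big(f(x+1)-f(x)\big).$$

Put $\nu=\min(\theta,\gamma)$. Couple two copies $X\le X'$ so that they make reneging jumps in the same direction together as often as possible. Common arrivals leave $X'-X$ unchanged, and reneging lowers it by one at rate
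$$r(X')-r(X)\ge\nu(X'-X).$$
The coupling preserves order. Each unit of discrepancy, whether caused by the initial state or by an added or deleted trader, lasts at most an independent $\mathrm{Exp}(\nu)$ time. In particular, deleting traders who arrived at times $-s_i<0$ changes the law of $X(0)$ in total variation by at most
$$\sum_i e^{-\nu s_i}.\tag{A.6}$$

Starting empty at time $-\tau$ and letting $\tau\to\infty$ therefore gives a stationary version of the queue, with $\mathbb E|X|\le(\alpha+\beta)/\nu$. Counting arrivals and departures gives (4.1). Likewise, $R/\alpha$ is the Palm probability that a seller arriving at time $0$ trades. By (A.6), it can be computed by keeping only $J$ preceding sellers and letting $J\to\infty$.

**Proof of Theorem 4.2:** Let $Z$ be either the constant $2$ or uniform on $\{1,3\}$. For large $n$, let the interarrival time be
$$\begin{cases}n^{-2}\quad(\text{tiny}),&\text{with probability }1-1/n,\\ Z\quad(\text{short}),&\text{with probability }1/(2n),\\ H_n\quad(\text{long}),&\text{with probability }1/(2n),\end{cases}$$
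where $H_n\sim2n/\alpha$ makes the mean $1/\alpha$. The two choices of $Z$ give $U\le_{cx}U'$.

A seller in position $j$ advances or trades at rate $\beta+(j-1)\theta$, and reneges at rate $\theta$. Multiplying over positions, a seller who finds state $x$ trades with probability
$$p(x)=\frac{\beta}{\beta+\theta(x+1)^+}.$$
Thus $R=\alpha\,\mathbb Ep(X_0)$, where $X_0$ is the state found by a typical seller.

Look backward from this seller to the first gap that is not tiny. It is long with probability $1/2$. In that case, by (A.6), deleting all sellers before the gap changes the conditional mean of $p(X_0)$ by $O(ne^{-\nu H_n})=o(1/n)$. After the deletion, that mean does not depend on the choice of $Z$.

From now on condition on the gap being short. Let $Y$ be the state the seller would find if there were no buyers. Under the coupling, $N=Y-X_0$ is nonnegative and stochastically bounded by a Poisson variable of mean $\beta/\nu$.

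The sizes of successive runs of tiny gaps, divided by $n$, converge in law to independent $\mathrm{Exp}(1)$ variables. Their durations tend to zero. Sellers before the most recent long gap are negligible, as above. The law of large numbers for the patience times gives
$$\frac Yn\Rightarrow A+e^{-\theta Z}\xi,\qquad \xi=\sum_{i=1}^{G}A_i\,e^{-\theta(Z_1+\dots+Z_{i-1})}.$$
Here $A$ and the $A_i$ are $\mathrm{Exp}(1)$, the $Z_i$ are copies of $Z$, $\mathbb P(G=j)=2^{-j}$ for $j\ge1$, and all are independent. Consequently,
$$n\,p(X_0)\Rightarrow\frac{\beta/\theta}{A+e^{-\theta Z}\xi}.\tag{A.7}$$

We check uniform integrability. Let $\Gamma$ count the earlier sellers in the typical seller's own run and in the preceding run. Then $\mathbb P(\min(\Gamma,n)<j)\le j^2/n^2$. The most recent $\min(\Gamma,n)$ sellers arrived within the last $4$ time units, so each is counted in $Y$ if his patience exceeds $4$. Let $T$ be the number of independent trials, with success probability $e^{-4\theta}$, needed for $y+1$ successes. Then
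$$\mathbb P(Y\le y)\le\mathbb ET^2/n^2\le C(y+1)^2/n^2.$$
Hence $n/(Y+1)$ is bounded in $L^{3/2}$. Moreover,
$$n\,p(X_0)\le\frac{Cn}{X_0^++1}\le C(N+1)\frac{n}{Y+1},$$
which is bounded in $L^{5/4}$ by Hölder's inequality. So expectations converge in (A.7).

Integration by parts gives $\mathbb E(A+y)^{-1}=\mathbb E\log(A+y)-\log y$ for $y>0$. The law of $\xi$ is an equal mixture of the laws of $A$ and $A+e^{-\theta Z}\xi$. Together these facts give
$$\mathbb E\frac1{A+e^{-\theta Z}\xi}=\mathbb E\log\xi-\mathbb E\log A+\theta\,\mathbb EZ.$$
Writing $\xi$ and $\xi'$ for the two choices of $Z$, we conclude that
$$n\big[R(U',\mathrm{Exp}(\beta))-R(U,\mathrm{Exp}(\beta))\big]\to\frac{\alpha\beta}{2\theta}\big(\mathbb E\log\xi'-\mathbb E\log\xi\big).$$
The logarithm of a sum of exponentials of linear functions is convex. Thus $\log\xi$ is convex in $(Z_i)$, and it is strictly convex in $Z_1$ when $G=2$. By Jensen's inequality the limit is positive. ∎

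**Proof of Lemma 4.1:** Place seller $0$ at time $0$, preceded by sellers $-1,\dots,-J$, and let $|Z|\le z_0$. Condition on the sellers' gaps. All estimates below are uniform in these gaps and in $J\ge1$.

Let $p_H$ be the probability that seller $0$ has a compatible buyer. Call him *blocked* if he has one, but all his compatible buyers are taken by earlier sellers. By (F), he trades with probability $p_H-\mathbb P(\text{blocked})$.

When $k=2$ and $H>z_0$, all seller gaps exceed $H$. Induction using (F) then shows that the first buyer after a seller's arrival is never taken by an earlier seller. Hence
$$\text{for }k=2,\text{ no seller takes a buyer who arrives more than }H\text{ after him.}\tag{A.8}$$

*Sellers before $-1$.* We show that the probability that one of them takes a buyer compatible with seller $0$ is $o(\varepsilon_H/H)$.

For $k=1$, a buyer at time $x$ is compatible with both seller $0$ and a seller at time $-d$ with probability at most
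$$\min\big(1,e^{-\theta(x+d)}\big)e^{\gamma x}.\tag{A.9}$$
Integrating against the buyers' intensity $dx/H$ gives $Ce^{-\gamma d}/H$. Seller $-i$ has $d\ge i(H-z_0)$, so the sum over $i\ge2$ is $O(e^{-2\gamma H}/H)$.

For $k=2$, such a buyer must arrive before $-3H+2z_0$, by (A.8). The expected number of these buyers whose windows reach time $0$ is $O(e^{-3\gamma H}/H)$. Both bounds are $o(\varepsilon_H/H)$.

*Seller $-1$.* Let him arrive at $-kH-z$. Let $\mathbb P_y$ be the law under which a marked buyer $j$ arrives at $-H-z-y$. Let $B$ be the event that buyer $j$ is taken by seller $-1$, that she is compatible with seller $0$, and that seller $0$ is blocked. Seller $-1$ takes at most one buyer, so Campbell's formula gives
$$\mathbb P(\text{blocked})=\frac1H\int_{\mathbb R}\mathbb P_y(B)\,dy+o(\varepsilon_H/H).\tag{A.10}$$

Let $E\supset B$ be the event that buyer $j$ is compatible with both sellers. For fixed $y$ and large $H$,
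$$E=\{K_j\ge H+y+z,\ L_{-1}\ge((k-1)H-y)^+\}.$$
Therefore
$$\frac{\mathbb P_y(E)}{\varepsilon_H}=\begin{cases}\min(1,e^{\theta y})\,e^{-\gamma(y+z)},&k=1,\\ e^{\theta y}\,e^{-\gamma(y+z)},&k=2.\end{cases}$$
For $k=1$, this expression is an upper bound for all $y$, by (A.9). For $k=2$, it is an upper bound for all $y>0$, while $\mathbb P_y(B)=0$ for $y<0$ by (A.8). In both cases $\mathbb P_y(B)/\varepsilon_H$ has an integrable bound.

Now fix $y$, condition on $E$, and let $H\to\infty$.

- If $k=1$, then with probability tending to one no buyer before $j$ is compatible with seller $-1$, and no seller before $-1$ is compatible with $j$ or $j+1$. So seller $-1$ takes $j$, and $j+1$ is available to seller $0$.
- If $k=2$ and $y>0$, then by (A.8) no seller before $-1$ takes buyer $j-1$ or a later one. With probability tending to one, no buyer before $j-1$ is compatible with seller $-1$. He then takes $j$ exactly when he is incompatible with $j-1$, which has probability $1-e^{-\gamma y}$. Again $j+1$ is available to seller $0$.

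In both cases, with probability tending to one, seller $0$ is compatible with no buyer other than $j$ and $j+1$. Once $j$ is taken, he is therefore blocked exactly when he is incompatible with $j+1$. This event depends only on $L_0$ and $K_{j+1}$, and has probability $1-\chi(y+z)$.

It follows that $\mathbb P_y(B)/\varepsilon_H\to v_k(y)g(y+z)$. Apply dominated convergence in (A.10), average over the gaps, and use the uniformity in $J$. ∎

**Proof of Theorem 4.3:** By Lemma 4.1 and Jensen's inequality, it suffices to find an open interval on which $\ell_k''<0$.

Let $k=1$ and $\rho=\theta/\gamma\ge5$. For $z>0$, direct integration gives
$$\ell_1(z)=\frac{\theta e^{-\gamma z}}{\gamma(\theta-\gamma)}-\frac{\theta e^{-2\gamma z}}{2\gamma(\theta-2\gamma)}+\frac{(\theta+\gamma)e^{-\theta z}}{(\theta-2\gamma)(2\theta-\gamma)}.$$
At $z_*=(\log2)/\gamma$,
$$\ell_1''(z_*)=\frac{\theta}{2(\rho-1)(\rho-2)}\left[\frac{(\rho-1)\rho(\rho+1)}{(2\rho-1)2^{\rho-1}}-1\right].$$
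The fraction in brackets equals $5/6$ at $\rho=5$. For $\rho\ge5$ its logarithmic derivative is less than $\frac14+\frac15+\frac16-\log2<0$. Thus $\ell_1''<0$ near $z_*$.

Let $k=2$. Since $v_2(0)=0$ and $v_2'(0+)=\gamma$,
$$\ell_2''(z)=\gamma g(z)+\int_0^\infty\big[\theta^2e^{\theta y}-(\gamma-\theta)^2e^{-(\gamma-\theta)y}\big]g(y+z)\,dy,$$
which is continuous in $z$. For $y\ge0$ we have $g(y)=e^{-\gamma y}-e^{-2\gamma y}$, so
$$\ell_2''(0)=\frac{\gamma^3(3\theta-\gamma)}{(\gamma-\theta)(2\gamma-\theta)(3\gamma-\theta)}.$$
This is negative when $\gamma>3\theta$. ∎

### A.4 The Poisson bounds

**Lemma A.3.** *Let the sellers form a renewal stream with NBUE interarrival time $U$, and condition on all buyer arrival times. For each $t$, the law of $X(t-)$ under the Palm measure of a seller arrival at $t$ is stochastically smaller than its law under the stationary seller stream. The order is reversed if $U$ is NWUE.*

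**Proof:** Postpone one seller's arrival from $s$ to $s'\in(s,t)$, and let $X^0$ be the queue without him. Under the coupling, the original queue is at most $X^0(s')+1$ at time $s'$. The modified queue equals $X^0(s')+1$, and the order persists afterward. Hence $X(t-)$ is stochastically nonincreasing in the age of each seller. By (A.6), this extends to simultaneous increases of all the ages.

Under both measures the ages have the form $A,\ A+U_1,\ A+U_1+U_2,\dots$, with $A$ independent of the $U_i$. The variable $A$ has the law of $U$ under the Palm measure, and that of $U_e$ under the stationary measure. The result follows from the definitions of NBUE and NWUE. ∎

**Proof of Theorem 4.4:** Couple two queues with the same arrivals, started at $x$ and $x+1$. They have the form $(Y,Y+1)$ until they merge at a time $\zeta$. Between arrivals, $Y$ moves down at rate $\theta Y^+$ and up at rate $\gamma(Y+1)^-$. Merging occurs at rate $\kappa(Y)$, where
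$$\kappa(y)=r(y+1)-r(y)=\theta1_{\{y\ge0\}}+\gamma1_{\{y<0\}}.$$
We let $Y$ continue with the same dynamics after $\zeta$. Since it moves only to neighboring states, its paths can be coupled to be nondecreasing in the starting point.

(i) Condition on the buyer arrival times and fix $\tau>0$. Let $\tilde X$ be the queue with Poisson sellers, and define
$$h(t,x)=\mathbb E\Big[\int_t^\tau\theta\tilde X^+(s)\,ds\ \Big|\ \tilde X(t)=x\Big],\qquad D(t,x)=h(t,x+1)-h(t,x).$$
Starting the coupling at time $t$ gives
$$D(t,x)=\mathbb E\int_t^\tau\theta\,1_{\{\zeta>s,\ Y(s)\ge0\}}\,ds.$$
Realize $\zeta$ by two Poisson clocks of rates $\theta$ and $\gamma$, independent of $Y$. Then $D(t,x)$ is the probability of the following event: by time $\tau$ the first clock rings while $Y\ge0$, and before that ring the second clock has never rung while $Y<0$. This event is increasing in the path of $Y$. Hence $0\le D\le1$, and $D(t,\cdot)$ is nondecreasing.

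Between buyer arrivals, $\partial_th+Qh+\alpha D+\theta x^+=0$. At a buyer arrival, $h(t-,x)=h(t,x-1)$. Dynkin's formula for the stationary queue with renewal sellers therefore gives
$$\mathbb E\int_0^\tau\theta X^+(t)\,dt-\mathbb Eh(0,X(0))=\mathbb E\int_0^\tau D(t,X(t-))\,\big(N_s(dt)-\alpha\,dt\big).$$
By Campbell's formula and Lemma A.3, the right side is nonpositive. For Poisson sellers it is zero.

Subtract the two identities and average over the buyers. Since $|h(0,x)-h(0,x')|\le|x-x'|$, we obtain
$$\theta\tau\big(\mathbb EX^+-\mathbb E\tilde X^+\big)\le\mathbb E|X|+\mathbb E|\tilde X|.$$
Let $\tau\to\infty$ and use (4.1).

(ii) By (4.1), both $r(X)$ and $r(X^p)$ have mean $\alpha-\beta$. It therefore suffices to compare the expectations of $f=\varphi\circ r$, where $\varphi(y)=(y-a)^+$ and $a\in\mathbb R$. Put
$$h(x)=\int_0^\infty\big[\mathbb E_xf(X^p(t))-\mathbb Ef(X^p)\big]\,dt,\qquad D(x)=h(x+1)-h(x).$$
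The coupling shows that the integral converges and that $h$ is Lipschitz. The backward equation gives
$$Qh(x)+\alpha D(x)-\beta D(x-1)=\mathbb Ef(X^p)-f(x).\tag{A.11}$$

Let $\psi(y)=(f(y+1)-f(y))/\kappa(y)$. This is the slope of the chord of $\varphi$ over $[r(y),r(y+1)]$, so it is bounded and nondecreasing. With both streams Poisson,
$$D(x)=\mathbb E_x\int_0^\zeta\kappa(Y(t))\,\psi(Y(t))\,dt=\mathbb E_x\psi(Y(\zeta)).$$
Divide all jump rates of $Y$ at state $y$ by $\kappa(y)$. The result is again a birth and death process, and $Y(\zeta)$ is its position at an independent $\mathrm{Exp}(1)$ time. Birth and death processes are stochastically monotone, so $D$ is nondecreasing.

Let $X_s$ and $X_b$ be the states found by a typical seller and a typical buyer in the renewal system. Stationarity gives
$$\mathbb EQh(X)+\alpha\,\mathbb ED(X_s)-\beta\,\mathbb ED(X_b-1)=0.$$
Combining this with (A.11), we get
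$$\mathbb Ef(X)-\mathbb Ef(X^p)=\alpha\big[\mathbb ED(X_s)-\mathbb ED(X)\big]-\beta\big[\mathbb ED(X_b-1)-\mathbb ED(X-1)\big].$$
By Lemma A.3, $X_s$ is stochastically smaller than $X$. By the same lemma with the two sides exchanged, $X_b$ is stochastically larger than $X$. The right side is thus nonpositive, which proves the convex order.

If $f$ is any convex function with a minimum at $0$, then $f\circ r^{-1}$ is convex. This gives the remaining claim in (ii). In the NWUE case every use of Lemma A.3 is reversed, and so are the conclusions. ∎
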